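# Sparse Model Updates for Nonsmooth Nonconvex Optimization: Near-Optimal Complexity with Coordinate-wise Bounded Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal error feedback (EF21-P) lets a server update the workers' model through sparse messages. Its nonsmooth guarantees require convexity, and they do not reduce the total number of coordinates sent. We study sparse model updates for Lipschitz functions that are neither smooth nor convex, where the goal is a Goldstein $(\delta,\varepsilon)$-stationary point.

Suppose that the initial gap is at most $\Delta$ and that the stochastic gradients satisfy $|g_i|\le G_i$ with $\sum_iG_i^2\le\bar G^2$. The best known worst-case bound on the number of coordinates sent is $\mathcal O(d\bar G^2\Delta/(\delta\varepsilon^3))$. We give a method that changes one coordinate per iteration and, for $d\ge\bar G/\varepsilon$, needs only $\tilde{\mathcal O}(d\bar G\Delta/(\delta\varepsilon^2))$ iterations. This is optimal up to one logarithmic factor among randomized methods that do not use function values, provided that $d$ and $\bar G/\varepsilon$ are large enough and $\delta\varepsilon\lesssim\Delta\le\delta\bar G^2/\varepsilon$.

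With exact values and gradients, $\bar G$ can be replaced by the Euclidean Lipschitz constant. This variant assumes a Hölder continuous gradient, whose constant enters only through a logarithm.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ need not be convex or differentiable.

**Assumption 1.** *The function $f$ is Lipschitz, and $f(x_0)-\inf f\le\Delta$.*

The standard target for such problems is due to Goldstein (1977). A point $x$ is *$(\delta,\varepsilon)$-stationary* if some convex combination of Clarke subgradients, taken at points within distance $\delta$ of $x$, has norm at most $\varepsilon$.

A server holds the state of the algorithm. The workers hold a model $w$ and return gradients at $w$. The server must transmit every coordinate of $w$ that it wants to change, and we ask how many such changes are needed.

### 1.1 Primal compression

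EF21-P (Gruntkowska et al., 2023) uses the updates $x_{k+1}=x_k-\gamma_kg(w_k)$ and $w_{k+1}=w_k+\mathcal C(x_{k+1}-w_k)$, where $\mathcal C$ is $\alpha$-contractive. Our starting point is Anonymous (2024). For convex $G$-Lipschitz functions with a minimizer within distance $R$, that paper proves the rate $GR/\sqrt{\alpha K}$. It leaves nonsmooth nonconvex objectives as an open direction.

For Top-$k$ sparsification, $\alpha=k/d$, so the resulting total of $dG^2R^2/\varepsilon^2$ coordinates equals that of the uncompressed method. The same holds for the distributed extension of Sokolov & Richtárik (2024).

### 1.2 Nonsmooth nonconvex optimization

Without compression, $\mathcal O(\sigma^2\Delta/(\delta\varepsilon^3))$ stochastic gradients suffice, where $\sigma^2$ bounds their second moment (Cutkosky et al., 2023). Each step of that method changes all $d$ coordinates.

Sparsifying these steps is difficult. Near a kink, compression noise can increase $f$ to first order, and neither convexity nor smoothness is available to absorb the increase. This leads to our question: *can sparse updates find Goldstein stationary points with fewer coordinate changes than dense updates, and how many changes are necessary?*

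### 1.3 Contributions

**A descent inequality for one-coordinate updates.** We introduce *balanced* compressors. Their accumulated effect on $f$ is bounded by an entropy term, with no convexity or smoothness assumption (Lemma 1).

**Fewer transmitted coordinates.** For stochastic gradients with coordinate bounds of norm $\bar G$, our method sends $\tilde{\mathcal O}(d\bar G\Delta/(\delta\varepsilon^2)+\sigma^2\Delta/(\delta\varepsilon^3))$ coordinates (Theorem 1). In the worst case $\sigma=\bar G$, this saves a factor of $\min\{d,\bar G/\varepsilon\}$, up to a logarithm.

**A Euclidean version.** In general, $\bar G$ can exceed the Euclidean Lipschitz constant $G$ by a factor of $\sqrt d$. Given exact values and a Hölder continuous gradient, a second compressor replaces $\bar G$ by $G$ at the price of one more logarithm (Theorem 2).

**A matching lower bound.** Every randomized method that uses only stochastic gradients needs $\Omega(d\bar G\Delta/(\delta\varepsilon^2))$ one-coordinate steps. This holds for large $d$ and $\bar G/\varepsilon$, and for $\delta\varepsilon\lesssim\Delta\le\delta\bar G^2/\varepsilon$ (Theorem 3).

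| Result | Oracle | Coordinates per step | Coordinates in total |
|:--|:--|:-:|:-:|
| Zhang et al. (2020), Davis et al. (2022) | Exact, with values | $d$ | $\tilde{\mathcal O}(dG^2\Delta/(\delta\varepsilon^3))$ |
| Cutkosky et al. (2023) | Assumption 2 | $d$ | $\mathcal O(d\bar G^2\Delta/(\delta\varepsilon^3))$ |
| **Theorem 1** | Assumption 2 | 1 | $\tilde{\mathcal O}(d\bar G\Delta/(\delta\varepsilon^2))$ |
| **Theorem 2** | Assumption 3 | 1 | $\tilde{\mathcal O}(dG\Delta/(\delta\varepsilon^2))$ |
| **Theorem 3** | Assumption 2 | Any number | $\Omega(d\bar G\Delta/(\delta\varepsilon^2))$ |

Table 1: Bounds for $\sigma=\bar G$ and for $d$ at least $\bar G/\varepsilon$ (respectively $G/\varepsilon$). The lower bound holds in the parameter range of Theorem 3.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $|u|$ for the entrywise absolute value, and $t_+=\max\{t,0\}$. Logarithms are natural, and $\tilde{\mathcal O}$ hides logarithmic factors.

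## 2 Related work

**Goldstein stationarity.** Dimension-free guarantees begin with Zhang et al. (2020) and Davis et al. (2022). The latter also give a cutting-plane method with $\tilde{\mathcal O}(dG\Delta/(\delta\varepsilon^2))$ oracle calls, each of which changes all coordinates. Bounds with logarithmic dependence on smoothness appear in Jordan et al. (2023). Our outer loop follows the online-to-nonconvex conversion of Cutkosky et al. (2023), with Lemma 1 replacing their identity for the change in $f$.

**Compression.** Islamov et al. (2025) analyze error feedback for nonsmooth convex problems. Zhang et al. (2026) give a framework for compressed decentralized subgradient methods on nonsmooth nonconvex problems. Hegazy et al. (2024) use dense compression noise as randomized smoothing. For smooth nonconvex problems, Gruntkowska et al. (2024) and Tyurin (2025) prove server-to-worker lower bounds for zero-respecting methods with random sparsifiers. Our lower bound allows arbitrary adaptive choices of coordinates and values.

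**Techniques.** Accumulating gradients in a momentum that is periodically reset is the mechanism of Hamiltonian descent (Fu & Wibisono, 2025). Gradient-dependent jump rates that respect a Gibbs measure are familiar from the zig-zag sampler (Bierkens et al., 2019). The proof of Lemma 1 is modeled on the work identity of Jarzynski (1997), and our second compressor is related to overrelaxed slice sampling (Neal, 2003). The lower bound borrows the chain structure of Carmon et al. (2020) and the rare informative gradients of Arjevani et al. (2023).

## 3 BPS: balanced primal sparsification

We work with either of two oracles.

**Assumption 2** (Stochastic gradients). *Each call at $w$ uses fresh randomness and returns $g(w)$, with $\mathrm E[g(w)]=\nabla f(w)$ for almost every $w$. Moreover, $|g_i(w)|\le G_i$ for known constants with $\sum_iG_i^2\le\bar G^2$, and $\mathrm E\|g(w)\|^2\le\sigma^2\le\bar G^2$.*

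**Assumption 3** (Exact values and gradients). *The function $f$ is differentiable and $G$-Lipschitz, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\eta$ for some $L>0$ and $\eta\in(0,1]$. A call returns $f(w)$ and $g(w)=\nabla f(w)$.*

Put $M=\bar G$ under Assumption 2 and $M=\sigma=G$ under Assumption 3. In both cases $f$ is $M$-Lipschitz. Throughout, $\varepsilon\le M$ and $\delta\varepsilon\le\Delta$. With $\ell=1+\log(M/\varepsilon)$, set

$$K=\left\lceil\frac{10^5dM\ell}{\varepsilon}+\frac{1600\sigma^2}{\varepsilon^2}\right\rceil,\qquad J=\left\lceil\frac{5000\Delta}{\delta\varepsilon}\right\rceil,\qquad\mu=\frac{\delta}{100K},\qquad\gamma=\frac4{K\varepsilon},$$

$$r=\frac{\delta\varepsilon}{80000M},\qquad\kappa=\frac{\varepsilon}{4800M},\qquad T=6\mu M,\qquad\pi(w)=e^{-f(w)/T}.$$

The weight $\pi$ is bounded, but it need not be integrable.

**Definition 1** (Balanced compressor). *Let $\mathcal C(w,v)$, for $\|v\|\le1$, be a random vector with at most one nonzero entry. It is balanced if, for every measurable $H\ge0$,*

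$$\int\pi(w)\,\mathrm E\big[H(w+\mathcal C(w,v))\big]\,dw\le\int\pi(w)\Big(1+\kappa+\frac\mu T\langle v,\nabla f(w)\rangle\Big)H(w)\,dw,\tag{2}$$

*and if, for all $w$,*

$$\big\|\mathrm E|\mathcal C(w,v)|\big\|\le8\mu,\qquad\mathrm E\|\mathcal C(w,v)\|^2\le144d\mu^2.\tag{3}$$

Condition (2) asks the sparse step to move the measure $\pi$ as the dense step $\mu v$ would, to first order. Appendix B constructs a balanced compressor for each oracle.

---
**Algorithm 1** Balanced Primal Sparsification (BPS)

1. **for** $j=0,\dots,J-1$ **do**
2. &emsp;Draw $w_0\sim\mathcal N(x_j,r^2I/d)$ and $v_0\sim\mathcal N(0,I/(100d))$ independently.
3. &emsp;Send $w_0$ one coordinate at a time, and set $k=0$.
4. &emsp;**while** $k<K$ and $\|v_k\|\le1$ **do**
5. &emsp;&emsp;$w_{k+1}=w_k+\mathcal C(w_k,v_k)$
6. &emsp;&emsp;$v_{k+1}=v_k-\gamma g(w_{k+1})$, and increase $k$ by one.
7. &emsp;Set $\tau=k$ and $x_{j+1}=w_\tau$.
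8. **Output** one of $x_0,\dots,x_{J-1}$ uniformly at random.
---

We call one pass through lines 2–7 an *epoch*. As in EF21-P, the workers only add messages to their model and evaluate the oracle there.

## 4 Analysis for nonsmooth nonconvex optimization

**Lemma 1** (Descent inequality). *Let Assumption 1 hold and let $\mathcal C$ be balanced. Consider one epoch, and let $p_0$ be the density of $(w_0,v_0)$. For every probability density $p$ on $\mathbb R^{2d}$ with $\log p(w_\tau,v_\tau)$ integrable,*

$$\mathrm E[f(w_\tau)-f(w_0)]\le\mu\,\mathrm E\sum_{k<\tau}\langle v_k,\nabla f(w_{k+1})\rangle+T\left(\kappa K+\log(K+1)+\mathrm E\log\frac{p_0(w_0,v_0)}{p(w_\tau,v_\tau)}\right).$$

The first term on the right is the linearized change that dense steps $\mu v_k$ would produce. The second is the price of compression. Apart from the tolerance $\kappa K$, it is essentially $T$ times the entropy gained by the state. It is therefore of order $Td\ell$ for an entire epoch.

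**Lemma 2** (Progress per epoch). *Let Assumption 1 and either Assumption 2 or Assumption 3 hold, and let $\mathcal C$ be balanced. Then*

$$\mathrm E[f(x_{j+1})\mid x_j]\le f(x_j)+\frac{\delta\varepsilon}{800}\Big(0.06-0.96\cdot\mathbb 1\{x_j\text{ is not }(\delta,\varepsilon)\text{-stationary}\}\Big).$$

## 5 Theorems for stochastic and exact oracles

### 5.1 Stochastic gradients

Put $\lambda_i=G_i/\bar G+d^{-1/2}$. The *exponential compressor* works as follows.

1. Select coordinate $i$ with probability $|v_i|\lambda_i/3$. These probabilities sum to at most $2/3$. If no coordinate is selected, return $0$.
2. Call the oracle at $w$, and accept with probability $\frac12\big(1-\operatorname{sgn}(v_i)g_i(w)/(\bar G\lambda_i)\big)$. On rejection, return $0$.
3. Return $\operatorname{sgn}(v_i)\,t\,e_i$, where $t$ is exponentially distributed with mean $6\mu/\lambda_i$.

**Theorem 1.** *Under Assumptions 1 and 2, BPS with the exponential compressor outputs a $(\delta,\varepsilon)$-stationary point with probability at least $3/4$. The numbers of coordinate changes and of oracle calls are both*

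$$\mathcal O\left(\frac{d\bar G\Delta}{\delta\varepsilon^2}\Big(1+\log\frac{\bar G}\varepsilon\Big)+\frac{\sigma^2\Delta}{\delta\varepsilon^3}\right).$$

If $d\bar G\ell\le\sigma^2/\varepsilon$, the second term dominates. BPS then has the iteration bound of the uncompressed method while sending one coordinate per iteration. If $d\ge\bar G/\varepsilon$, the first term dominates.

### 5.2 Exact values and gradients

The coordinate bounds keep the acceptance probability above nonnegative. Without them, a step may meet steep parts of the coordinate line that cannot all be located cheaply. The *matching compressor* of Appendix B.2 handles this by pairing the entry and exit points of a sublevel set. Each partner is found by bisection.

**Theorem 2.** *Under Assumptions 1 and 3, BPS with the matching compressor outputs a $(\delta,\varepsilon)$-stationary point with probability at least $3/4$. The numbers of coordinate changes and of oracle calls, including those inside the compressor, are both*

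$$\mathcal O\left(\left[\frac{dG\Delta}{\delta\varepsilon^2}\Big(1+\log\frac G\varepsilon\Big)+\frac{G^2\Delta}{\delta\varepsilon^3}\right]\frac1\eta\log\frac{2d(G+L\delta^\eta)}\varepsilon\right).$$

This bound is useful when $L$ is too large for rates polynomial in $L$ to be informative.

## 6 Lower bound for stochastic optimization

A *one-coordinate method* is any randomized procedure whose consecutive query points differ in at most one coordinate. Its computation and memory are unrestricted, and it may output any point.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$\bar G\ge C\varepsilon,\qquad C\delta\varepsilon\le\Delta\le\frac{\delta\bar G^2}\varepsilon,\qquad d\ge C\Big(\frac{\bar G}\varepsilon+\frac{\Delta}{\delta\varepsilon}\log d\Big).$$

*Consider a one-coordinate method that accesses $f$ only through stochastic gradients and makes at most $c\,d\bar G\Delta/(\delta\varepsilon^2)$ calls. Then there is an instance satisfying Assumptions 1 and 2, with $\sigma=\bar G$, on which its output is $(\delta,\varepsilon)$-stationary with probability at most $1/4$.*

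In this range, Theorem 1 is optimal up to the factor $\ell$.

A step that changes $k$ coordinates can be split into $k$ one-coordinate steps. Theorem 3 therefore bounds the total number of coordinates sent at every sparsity level, counting at least one per call. It covers EF21-P with Top-$k$ or Rand-$k$ and any stepsize that does not use function values.

In the hard instance, a partial derivative is informative only on a fraction of order $\varepsilon/\bar G$ of the values of its coordinate. These values are fixed in the function, so a new attempt to find one costs a coordinate change.

## 7 Conclusion

Sparse model updates can reduce the total communication in nonsmooth nonconvex optimization. For coordinate-wise bounded stochastic gradients, in the range of Theorem 3, the optimal number of one-coordinate steps is $\tilde\Theta(d\bar G\Delta/(\delta\varepsilon^2))$.

**Future works.** Theorem 3 excludes function values, so it applies neither to Polyak stepsizes nor to Theorem 2. The optimal complexity for stochastic gradients bounded only in Euclidean norm also remains open. Our constants are large, and we have not tested the method numerically.

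## A Basic facts and inequalities

**(A1)** A Lipschitz function is differentiable almost everywhere; we set $\nabla f=0$ elsewhere. The Clarke subdifferential contains the gradient where it exists. It is the convex hull of the limits of gradients along sequences avoiding any given null set (Clarke, 1983, Theorem 2.5.1). Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence the chain rule through maxima and minima holds almost everywhere, however ties are broken.

**(A2)** (Hoeffding.) If $X_1,\dots,X_n$ are independent and centered with $|X_i|\le2$, then $\mathrm P(\frac1n\sum_iX_i>t)\le e^{-nt^2/8}$.

**(A3)** (Brascamp & Lieb, 1976.) If the density of $\xi$ is $e^{-\|\xi\|^2/2}$ times a log-concave function, then $\operatorname{Var}\langle u,\xi\rangle\le\|u\|^2$.

**(A4)** For probability measures $P,Q$ and an event $A$,

$$P(A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A))}.$$

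**(A5)** If a binary variable $Y$ has success probability $p(\xi)$ given $\xi$, and $\bar p=\mathrm Ep(\xi)$, then the mutual information satisfies $I(Y;\xi)\le\operatorname{Var}(p(\xi))/(\bar p(1-\bar p))$.

## B Balanced compressors

For both compressors, fix $v$ and distribute $w$ with density $\pi$. To prove (2), it suffices to show that the density of arriving mass minus that of departing mass is at most $\pi(\kappa+\frac\mu T\langle v,\nabla f\rangle)$ almost everywhere.

### B.1 The exponential compressor

Fix $i$ and suppose that $v_i>0$; the other sign is symmetric. Put $\varrho=6\mu/\lambda_i=T/(\bar G\lambda_i)$. The acceptance probability is affine in $g_i$, so the mass departing from $w$ along coordinate $i$ has density

$$\pi\,\frac{\mu v_i}{\varrho}\Big(1-\frac{\varrho\,\partial_if}T\Big)=\mu v_i\Big(\frac\pi\varrho+\partial_i\pi\Big).$$

Since $\pi$ is bounded and absolutely continuous on lines, the arriving mass has density

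$$\frac{\mu v_i}\varrho\int_0^\infty\Big(\frac\pi\varrho+\partial_i\pi\Big)(w-te_i)\,e^{-t/\varrho}\,dt=-\frac{\mu v_i}\varrho\int_0^\infty\frac d{dt}\Big[\pi(w-te_i)e^{-t/\varrho}\Big]dt=\frac{\mu v_i}\varrho\pi(w).$$

The difference is $-\mu v_i\partial_i\pi=\frac\mu Tv_i\,\partial_if\,\pi$. Summing over $i$ gives (2), even with $\kappa=0$.

Finally, $\mathrm E|\mathcal C_i|\le2\mu|v_i|$ and $\mathrm E\|\mathcal C\|^2\le72d\mu^2$, which gives (3). ∎

### B.2 The matching compressor

Let $m$ be a power of two, and let $\chi:\{0,\dots,m\}\to\{0,1\}$ satisfy $\chi(0)=\chi(m)=0$. An index $j$ with $\chi(j)=1$ is a *left end* if $\chi(j-1)=0$, and a *right end* if $\chi(j+1)=0$.

**Lemma 3.** *There is a bijection from left ends to right ends, determined by $\chi$, whose value at a given left end can be computed from $\mathcal O(\log m)$ values of $\chi$.*

*Proof.* Call a dyadic interval *odd* if $\chi$ differs at its endpoints, and *even* otherwise. Left and right ends correspond to unit intervals with endpoint values $(0,1)$ and $(1,0)$.

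An odd interval of length greater than one has exactly one odd half, with the same ordered endpoint values. Following odd halves leads to a unit interval, which we call its representative. An even interval has zero or two odd halves. In the second case their representatives have opposite types, and we match them.

The root is even, so each odd unit interval is matched exactly once, at its lowest even ancestor. Climbing to that ancestor and descending through its other half takes one evaluation per level. ∎

**Construction.** Put $h=\min\{6\mu\kappa,\ (\kappa G/(L\sqrt d))^{1/\eta}\}$ and $\vartheta=Lh^{1+\eta}/T$. For each $i$ with $v_i\ne0$, define

$$o_i=h\operatorname{sgn}(v_i)e_i,\qquad\lambda_i=|v_i|+d^{-1/2},\qquad s_i=\frac{\langle\nabla f(w),o_i\rangle}T,\qquad\beta_i=|s_i|+\vartheta.$$

Let $m_i$ be the power of two with $6\mu/\lambda_i\le m_ih<12\mu/\lambda_i$. Then $m_i\ge4$ and $\beta_i\le1$. Select at most one coordinate and one type, as follows.

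- **Type I**, with probability $\mu|v_i|/(h(m_i-2))$. Set $j=1$ and draw $U$ uniformly from $(0,1)$.
- **Type II**, with probability $\mu|v_i|\beta_i/h$. Draw $j$ uniformly from $\{2,\dots,m_i-1\}$ and $U$ uniformly from $(1-\beta_i,1)$.

The *window* consists of the points $w+(l-j)o_i$ for $1\le l<m_i$. Set $\chi(l)=1$ when $\pi$ at the $l$-th point exceeds the *level* $u=U\pi(w)$, and set $\chi(l)=0$ otherwise, including at $l=0$ and $l=m_i$. If $j$ is a left end with partner $j'$, return $(j'-j)o_i$. In all other cases, return $0$.

**Step 1: Check the probabilities and (3).** The two probabilities are at most $|v_i|\lambda_i/3$ and $|v_i|(|\partial_if|/G+d^{-1/2})/6$. Their sums over $i$ are at most $2/3$ and $1/3$.

A step along coordinate $i$ has length at most $12\mu/\lambda_i\le12\mu\sqrt d$. Hence

$$\mathrm E|\mathcal C_i|\le4\mu|v_i|+2\mu\big(|\partial_if|/G+d^{-1/2}\big),$$

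and (3) follows.

**Step 2: Check (2).** Hölder continuity gives

$$e^{\pm s_i-\vartheta}\le\frac{\pi(w\mp o_i)}{\pi(w)}\le e^{\pm s_i+\vartheta}.\tag{4}$$

Fix $i$, a window and a level $u$, and suppose that $w$ is a left end at position $j$. If $j\ge2$, then $u\ge\pi(w-o_i)\ge(1-\beta_i)\pi(w)$, so $u$ lies in the range sampled by Type II. For either type, the mass sent from $w$ per unit of level is therefore

$$\frac{\mu|v_i|}{h(m_i-2)}.$$

This does not depend on $w$. By Lemma 3, every right end receives the same amount.

At position $j$, the indicator of a right end minus that of a left end equals $\chi(j)(\chi(j-1)-\chi(j+1))$. Each of the points $w\pm o_i$ shares exactly $m_i-2$ windows with $w$. Summing over windows and integrating over $u$, the net gain at $w$ is

$$\frac{\mu|v_i|}h\Big(\min\{\pi(w),\pi(w-o_i)\}-\min\{\pi(w),\pi(w+o_i)\}\Big).$$

Use (4) and the inequality $\min\{1,e^t\}-\min\{1,e^{-t}\}\le t+t^2/2$ with $t=s_i+\vartheta$. The total gain, divided by $\pi(w)$, is at most

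$$\sum_i\frac{\mu|v_i|}h(s_i+s_i^2+2\vartheta)\le\frac\mu T\Big(\langle v,\nabla f(w)\rangle+\frac{hG^2}T+2\sqrt dLh^\eta\Big)\le\frac\mu T\langle v,\nabla f(w)\rangle+\frac\kappa2.$$

This proves (2).

**Step 3: Count the calls.** All evaluations, and the final point, lie on one coordinate line. By Lemma 3 and $m_i\le12\mu\sqrt d/h$, their number is

$$\mathcal O(\log m_i)=\mathcal O\Big(\frac1\eta\log\frac{2d(G+L\delta^\eta)}\varepsilon\Big).\tag{5}$$

∎

## C Proofs of the upper bounds

### C.1 Proof of Lemma 1

Put $A(w,v)=\exp(\kappa+\frac\mu T\langle v,\nabla f(w)\rangle)$. For $0\le k\le K$, define

$$Z_k=\mathbb 1\{\tau\ge k\}\,\frac{\pi(w_0)}{p_0(w_0,v_0)}\prod_{l<k}\frac1{A(w_{l+1},v_l)}.$$

**Step 1: Bound the weighted law of the state.** We claim that, for every measurable $H\ge0$,

$$\mathrm E[Z_kH(w_k,v_k)]\le\iint\pi(w)H(w,v)\,dw\,dv.\tag{6}$$

For $k=0$, equality holds. For the induction step, let $\bar H(w,v)=\mathrm E[H(w,v-\gamma g(w))]$. The law of $g(w)$ does not depend on $v$, so $\int\bar H(w,v)\,dv=\int H(w,v)\,dv$.

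Condition on the first $k$ iterations and apply the induction hypothesis. Then apply (2) to $\bar H(\cdot,v)/A(\cdot,v)$ and use $1+t\le e^t$. This gives

$$\begin{aligned}
\mathrm E[Z_{k+1}H(w_{k+1},v_{k+1})]&\le\int_{\|v\|\le1}\int\pi(w)\,\mathrm E\Big[\frac{\bar H}{A}\big(w+\mathcal C(w,v),v\big)\Big]dw\,dv\\
&\le\iint\pi\bar H=\iint\pi H.
\end{aligned}$$

Since $Z_k>0$ on $\{\tau\ge k\}$, inequality (6) also shows that the iterates almost surely avoid any fixed null set. In particular, $f$ is differentiable and the oracle is unbiased at every iterate.

**Step 2: Apply Jensen's inequality.** Take $H=p/\pi$ in (6) and sum over the possible values of $\tau$:

$$\mathrm E\left[Z_\tau\,\frac{p(w_\tau,v_\tau)}{\pi(w_\tau)}\right]\le K+1.$$

The expected logarithm of the bracket is thus at most $\log(K+1)$. Expand this logarithm, use $\tau\le K$, and multiply by $T$. ∎

### C.2 Proof of Lemma 2

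Condition on $x=x_j$, and put $D=\mu/(2\gamma)=\delta\varepsilon/800$.

**Step 1: Bound the displacement.** Let $S=\sum_{k<\tau}|w_{k+1}-w_k|$, taken entrywise. Then $\|w_k-w_0\|\le\|S\|$ for all $k\le\tau$. Split $S$ into the sum of its conditional means and a martingale. By (3) and $K\ge144d$,

$$(\mathrm E\|S\|^2)^{1/2}\le8\mu K+12\mu\sqrt{dK}\le0.09\,\delta.$$

Since $r\le0.01\delta$, we obtain

$$\mathrm E\max_{k\le\tau}\|w_k-x\|^2\le0.01\,\delta^2.\tag{7}$$

**Step 2: Bound the linear term.** Write $g_k=g(w_k)$. Expanding $\|v_k-\gamma g_{k+1}\|^2$ and using unbiasedness gives

$$\mu\,\mathrm E\sum_{k<\tau}\langle v_k,\nabla f(w_{k+1})\rangle\le D\big(\mathrm E\|v_0\|^2-\mathrm E\|v_\tau\|^2+\gamma^2K\sigma^2\big)\le D\big(0.02-\mathrm E\|v_\tau\|^2\big).$$

**Step 3: Bound the entropy term.** Let $p$ be the density of $\mathcal N(x,\delta^2I/d)\otimes\mathcal N(0,I/d)$. By (7),

$$\mathrm E\log\frac{p_0(w_0,v_0)}{p(w_\tau,v_\tau)}\le d\log\frac{10\delta}r+0.005\,d+\frac d2\mathrm E\|v_\tau\|^2\le14d\ell+\frac d2\mathrm E\|v_\tau\|^2.$$

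We have $T/D=48M/(K\varepsilon)$. Hence each of $14Td\ell$, $Td/2$ and $T\kappa K$ is at most $0.01D$.

The same bound holds for $T\log(K+1)$. Indeed, $\log(K+1)/K$ is decreasing, $K\ge K_0:=10^5M\ell/\varepsilon$, and $\log(K_0+1)\le12\ell$.

Finally, $\mathrm Ef(w_0)-f(x)\le Mr=0.01D$. Lemma 1 now gives

$$\mathrm Ef(w_\tau)-f(x)\le D\big(0.06-0.99\,\mathrm E\|v_\tau\|^2\big).\tag{8}$$

This proves the lemma when $x$ is stationary.

**Step 4: Use nonstationarity.** On the event $\|v_\tau\|\le1$, we have $\tau=K$ and $\|v_0\|\le1$. Therefore

$$\Big\|\frac1K\sum_{k=1}^Kg_k\Big\|=\frac{\|v_0-v_K\|}{\gamma K}\le\frac\varepsilon2.$$

The stopped martingale $\sum_{k=1}^\tau(g_k-\nabla f(w_k))$ has second moment at most $K\sigma^2$. Its norm thus exceeds $K\varepsilon/2$ with probability at most $0.0025$. By (7), some iterate lies farther than $\delta$ from $x$ with probability at most $0.01$.

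Outside these two events, $\|v_\tau\|\le1$ implies that $x$ is $(\delta,\varepsilon)$-stationary. So if $x$ is not stationary, then $\mathrm E\|v_\tau\|^2\ge0.9875$. Substituting into (8) completes the proof. ∎

### C.3 Proofs of Theorems 1 and 2

Both compressors are balanced by Appendix B. Sum Lemma 2 over the epochs and use $\mathrm Ef(x_J)\ge f(x_0)-\Delta$:

$$\frac1J\sum_{j<J}\mathrm P(x_j\text{ is not stationary})\le\frac1{0.96}\Big(0.06+\frac{800\Delta}{J\delta\varepsilon}\Big)\le\frac14.$$

Each epoch uses $d$ initial coordinate changes and at most $K$ iterations. With the exponential compressor, an iteration costs at most one change and two calls. With the matching compressor, its cost is given by (5). Substituting the values of $J$ and $K$ gives both bounds. ∎

## D Proof of Theorem 3

We first build a random instance for the accuracy $\delta=\varepsilon=\delta_0:=5\cdot10^{-5}$, and we rescale at the end. Notation in this appendix is local. The parameters are

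$$n=\lfloor d/4\rfloor,\qquad m=\lceil C_1\log d\rceil,\qquad1\le N\le\frac d{2m},\qquad\frac{2\cdot10^5}n\le q\le10^{-4},\tag{9}$$

where $C_1$ is a large absolute constant. The number $h>0$ will be taken sufficiently small.

**Step 1: Define the function.** Write $x=(a,b,z_1,\dots,z_N)$ with $a,b\in\mathbb R^n$ and $z_j\in\mathbb R^m$, and ignore the remaining coordinates. Put $y=\sqrt n(a-b)$.

For each $j\le N$, draw the following *secrets* independently:

- uniform signs $s_{jl}$, for $l\le m$;
- standard Gaussians $\xi_{ji}$ conditioned to lie in $[-1,1]$, for $i\le n$;
- phases $\varphi_{ji},\varphi'_{ji}$ uniform on $[0,1)$, for $i\le n$.

Fix a nondecreasing $C^2$ function $\psi$ with $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$, $\psi'\le1$ and $\psi''$ bounded. Let $S$ be the continuous 1-periodic function with $S(0)=0$ and $S'=1-q^{-1}\mathbb 1_{[0,q)}$ on $[0,1)$. Then $|S|\le1$. With $\beta=0.01$, define

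$$\theta_j=\frac1m\sum_ls_{jl}\,\psi(\sqrt mz_{jl}),\qquad t_j=\frac1n\sum_i\xi_{ji}\,\psi(y_i),$$

$$\tilde t_j=t_j+\frac hn\sum_i\psi'(y_i)\Big[(\beta-\xi_{ji})\,S\Big(\frac{\sqrt na_i}h+\varphi_{ji}\Big)+(\beta+\xi_{ji})\,S\Big(\frac{\sqrt nb_i}h+\varphi'_{ji}\Big)\Big].$$

Thus $|\tilde t_j-t_j|\le3h\le0.001$. Let $Z_{ji}$ and $Z'_{ji}$ indicate that the two arguments of $S$ lie in $[0,q)$ modulo 1. Almost everywhere,

$$\begin{aligned}
\sqrt n\,\partial_{a_i}\tilde t_j&=\psi'(y_i)\big[\beta+(\xi_{ji}-\beta)Z_{ji}/q\big]+\mathcal O(h),\\
\sqrt n\,\partial_{b_i}\tilde t_j&=\psi'(y_i)\big[\beta+(-\xi_{ji}-\beta)Z'_{ji}/q\big]+\mathcal O(h).
\end{aligned}\tag{10}$$

Next, put

$$B(\theta)=2000(\theta-0.2)_+,\qquad F(t,\theta)=3+t+\big(\theta+50(t-0.15)\big)_+,\qquad R=(F-B)_+.$$

On the relevant range, $0<F\le151$. Hence $R=0$ when $\theta\ge0.3$.

Let $P_1=1$ and, for $j\ge2$, let $P_j=\min\{1,\ 10(\min_{l<j}\theta_l-0.4)_+\}$. Define $f=W-\Phi$, where

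$$W=\frac1n\sum_i(|y_i|-1)_++\frac1m\sum_{j,l}(\sqrt m|z_{jl}|-1)_+,\qquad\Phi=\sum_{j=1}^N\big[B(\theta_j)+P_jR(\tilde t_j,\theta_j)\big].$$

The function $f$ is Lipschitz, and $f(0)-\inf f=\mathcal O(N)$.

The $j$-th summand of $\Phi$ equals $(1-P_j)B+P_j\max\{F,B\}$. Together with $R\ge0$, this shows that $\Phi$ is nondecreasing in every $\theta_l$ and $\tilde t_l$.

Call $j$ *active* at $x$ if $\theta_j\le0.3$ and $\theta_l\ge0.4$ for all $l<j$. At most one index is active. For every other index, the product $P_jR$ vanishes near $x$.

**Step 2: Define the oracle.** Start from the chain-rule expression for $\nabla f$, with a fixed rule for ties. If an index $j$ is active, make two changes.

- Drop the $\mathcal O(h)$ terms in (10).
- In the term $R\,\nabla P_j$, replace $R$ by $R-\tilde t_j+Y$, where $Y\in\{-4,4\}$ is fresh and has mean $t_j$.

Call the result the *main answer*. Its bias is $\mathcal O(h/\sqrt n)$ on each coordinate of $(a,b)$ and $\mathcal O(h/\sqrt m)$ on each coordinate of $z$. With probability $h$, the oracle subtracts this bias divided by $h$. Otherwise it returns the main answer.

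This oracle is unbiased almost everywhere. Its entries are $\mathcal O(1/(q\sqrt n))$ on $(a,b)$ and $\mathcal O(1/\sqrt m)$ on $z$. So Assumption 2 holds with bounds that do not depend on the secrets and satisfy

$$\sum_iG_i^2=\mathcal O(q^{-2}+N).\tag{11}$$

**Step 3: Points with $\theta_N\le0.1$ are not stationary.** We have $\mathrm E|\xi_{ji}|>0.45$. By (A2), with probability at least $0.99$,

$$\frac1n\sum_i|\xi_{ji}|\ge0.4\quad\text{for all }j.\tag{12}$$

Assume (12), and let $\theta_N(x)\le0.1$. Let $j$ be the first index with $\theta_j(x)\le0.6$, and let $\mathcal B$ be the ball of radius $10^{-4}$ around $x$. Each $\theta_l$ is 1-Lipschitz and $t_j$ is $\sqrt2$-Lipschitz. In particular, $P_j=1$ on $\mathcal B$. Write $D_\theta,D_t\ge0$ for the derivatives of $\Phi$ with respect to $\theta_j$ and $\tilde t_j$.

Let $\mathcal L=\{l:s_{jl}\sqrt mz_{jl}\le0.9\}$, evaluated at $x$. Since $\theta_j\ge0.9-2.9|\mathcal L|/m$, we have $|\mathcal L|\ge0.1m$.

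At almost every point of $\mathcal B$, the quantity $-s_{jl}\sqrt m\,\partial_{z_{jl}}f$ is at least $\min\{D_\theta,1\}$ if $s_{jl}\sqrt mz_{jl}<1$ there, and at least $-1$ otherwise. The second case occurs for at most $10^{-6}m$ indices in $\mathcal L$. Let $u$ have entries $s_{jl}/\sqrt m$ on these coordinates $l\in\mathcal L$ of $z_j$, and zeros elsewhere. Then, almost everywhere on $\mathcal B$,

$$-\langle u,\nabla f\rangle\ge0.1\min\{D_\theta,1\}-2\cdot10^{-6}.\tag{13}$$

*Case 1: $\theta_j(x)\ge0.35$ or $t_j(x)\ge0.25$.* Then $\max\{F,B\}$ has slope at least 1 in $\theta_j$ throughout $\mathcal B$, so $D_\theta\ge1$. Put $u'=0$.

*Case 2: $\theta_j(x)<0.35$ and $t_j(x)<0.25$.* On $\mathcal B$, the products $P_lR$ vanish for $l\ne j$, and $\max\{D_t,D_\theta\}\ge1$. Let

$$\mathcal I=\{i:|\xi_{ji}|\ge\beta,\ \operatorname{sgn}(\xi_{ji})y_i\le0.9\},$$

evaluated at $x$. By (12), $t_j\ge0.36-2.9\beta-2.9|\mathcal I|/n$, so $|\mathcal I|\ge0.02n$.

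For $i\in\mathcal I$, choose the coordinate $a_i$ if $\xi_{ji}>0$, and $b_i$ otherwise. For this coordinate, the bracket in (10) is at least $\beta$, whatever the value of the indicator.

Hence $-\sqrt n$ times the derivative of $f$ in this coordinate is at least $\beta\min\{D_t,1\}-\mathcal O(h)$ if $\operatorname{sgn}(\xi_{ji})y_i<1$, and at least $-1-\mathcal O(h)$ otherwise. At any point of $\mathcal B$, the second case occurs for at most $2\cdot10^{-6}n$ indices in $\mathcal I$. Let $u'$ have entries $1/\sqrt n$ on the chosen coordinates and zeros elsewhere. Then

$$-\langle u',\nabla f\rangle\ge2\cdot10^{-4}\min\{D_t,1\}-4\cdot10^{-6}-\mathcal O(h).\tag{14}$$

In both cases, for small $h$, we get $-\langle u+u',\nabla f\rangle\ge10^{-4}$ almost everywhere on $\mathcal B$. Also $\|u+u'\|\le\sqrt2$. By (A1), $x$ is not $(\delta_0,\delta_0)$-stationary.

**Step 4: Pass to an idealized interaction.** Put $K_1=\lfloor10^{-4}n/q\rfloor$, so that $n\le K_1\le n^2$. Suppose that the method makes $Q<NK_1/2\le d^3$ calls, and fix its random bits.

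The idealized interaction runs through stages $1,\dots,N$. In stage $j$, all secrets with index below $j$ have been disclosed. Each query is handled as follows.

- If $\tilde t_j>0.1$, the stage ends. The secrets with index $j$ are disclosed, and the same query becomes the first query of stage $j+1$.
- Otherwise a *report* is issued. It contains all indicators $Z_{ji},Z'_{ji}$, the value $\xi_{ji}$ whenever one of its two indicators equals 1, and a fresh $Y\in\{-4,4\}$ with mean $t_j$.

Suppose that a reported query has $\theta_l\le0.1$ for all $l\ge j$. Then no index above $j$ is active. Near the query, $B(\theta_l)=0$ for $l\ge j$, and $R(\tilde t_j,\theta_j)=3+\tilde t_j$. By (10), the main answer can therefore be generated from the report and the disclosed secrets. In the idealized interaction, we always generate the answer in this way.

Until stage $l$ ends, this interaction is independent of the signs $s_l$. Consider the event that, for every $l$, all queries and any output produced before stage $l$ ends have $\theta_l\le0.1$. By (A2), it fails with probability at most $(Q+1)Ne^{-m/800}\le0.01$, if $C_1$ is large.

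Take $h\le0.01/d^3$, so that the oracle returns only main answers with probability at least $0.99$. On the intersection of these two events, the real and idealized interactions can be coupled to agree until stage $N$ ends.

**Step 5: Each stage is usually long.** Call a stage *short* if it ends at one of its first $K_1$ queries. Condition on everything that precedes stage $j$, and drop the index $j$. The variables $\xi,\varphi,\varphi'$ still have their prior law.

For the analysis, issue reports for $K_1$ queries even if the stage would have ended earlier. Given the reports, $\xi$ and the individual phases remain independent, because the likelihood factorizes.

*Disclosed coordinates.* The first query tests one value of each of the $2n$ coordinates of $(a,b)$. Every later query tests at most one new value. So there are at most $3K_1$ tests.

Suppose that a coordinate has been tested at most $1/(2q)$ times, always with indicator 0. Its phase is then uniform on a set of measure at least $1/2$, so the next test gives indicator 1 with probability at most $2q$. At most $6qK_1$ coordinates are tested more than $1/(2q)$ times.

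Let $\mathcal H$ be the set of indices $i$ for which $\xi_i$ is reported. It follows that $\mathrm E|\mathcal H|\le12qK_1\le0.0012n$. Hence

$$\mathrm P(|\mathcal H|>0.02n)\le0.06.\tag{15}$$

*Information about the other coordinates.* At any time, let $\mathcal K$ be the KL divergence of the posterior of the unreported $\xi_i$ from their prior. Observing indicators leaves $\mathcal K$ unchanged. By the chain rule for KL divergence, reporting a coordinate does not increase $\mathcal K$ in expectation. Observing $Y$ increases $\mathcal K$ in expectation by the conditional mutual information between $Y$ and $\xi$.

Each earlier $Y$ has likelihood $\frac12\pm\frac t8\in[\frac14,\frac34]$, which is affine in $\xi$ and hence log-concave. So (A3) applies to the posterior, and the conditional variance of $t$ at the next query is at most $4/n$. By (A5), the mutual information is at most $1/n$. After $K_1$ queries,

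$$\mathrm E\mathcal K\le K_1/n\le1/q.\tag{16}$$

*Combining the two bounds.* If $|\mathcal H|\le0.02n$, the indices in $\mathcal H$ contribute at most $0.04$ to $t$. The stage can then be short only if one of the $K_1$ queries satisfies

$$\frac1n\sum_{i\notin\mathcal H}\xi_i\,\psi(y_i)>0.05.$$

Given all reports, the queries and $\mathcal H$ are fixed. Under the prior of the unreported coordinates, (A2) bounds the probability of this event by $K_1e^{-n/3200}\le e^{-n/4000}$. By (A4), (16) and (9), its actual probability is at most $8000/(qn)\le0.04$.

Together with (15), this shows that each stage is short with probability at most $0.1$.

**Step 6: Conclude and rescale.** If stage $N$ ends within $Q<NK_1/2$ calls, then more than half of the stages are short. By Markov's inequality, this has probability at most $0.2$.

Otherwise, outside the three exceptional events of Steps 3 and 4, the output has $\theta_N\le0.1$ and is not stationary. The success probability, averaged over the secrets and the method's random bits, is therefore at most $0.23$. Some fixed choice of secrets does no better than this average.

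Finally, replace $f$ by $x\mapsto\delta\varepsilon\,\delta_0^{-2}f(\delta_0x/\delta)$, scale the oracle accordingly, and take $x_0=0$. This turns $(\delta_0,\delta_0)$-stationarity into $(\delta,\varepsilon)$-stationarity. Choose

$$\frac1q=\frac{c_1\bar G}\varepsilon,\qquad N=\Big\lfloor\frac{c_1\Delta}{\delta\varepsilon}\Big\rfloor,$$

where $c_1>0$ is a small absolute constant.

The initial gap is then $\mathcal O(N\delta\varepsilon)$, which is at most $\Delta$. The hypothesis $\Delta\le\delta\bar G^2/\varepsilon$ gives $N\le c_1\bar G^2/\varepsilon^2$, so (11) yields $\sum_iG_i^2\le\bar G^2$ after scaling. For large $C$, the hypotheses of the theorem imply (9). Since $NK_1/2=\Omega(d\bar G\Delta/(\delta\varepsilon^2))$, the theorem follows. ∎
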